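# REPAIRING INTERIOR POINT TECHNIQUES FOR SEMI-INFINITE OPTIMIZATION BY REWRITING THE INDEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without the reduction ansatz, the interior point method of Stein and Still can converge to a nonstationary point of a linear semi-infinite problem. We ask whether this can be prevented by describing the same index set with other smooth convex inequalities. Throughout, the semi-infinite constraints are affine in the index variable.

For compact index sets given by convex quadratic inequalities with linearly independent active gradients, the answer is complete. A suitable description exists if and only if every linear function has a strictly complementary maximizer on the set. Thus every simple polytope can be repaired, whereas a half disk cannot. The repair extends to compact families of simple polytopes in generalized semi-infinite problems. If only $s\ge 2m$ affine inequalities are allowed, the largest number of facets of a repairable polytope in $\mathbb R^m$, $m\ge2$, has exact order $m\log(s/m)$.

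**Key words.** semi-infinite optimization, central path, smoothing, Fritz John point, strict complementarity, redundant constraint

**AMS subject classifications.** 90C34, 90C51, 90C25, 52B12

## 1. Introduction

This article concerns problems of the form

$$SIP:\quad \text{minimize } f(x)\quad\text{subject to}\quad g_j(x,y)\le0,\quad y\in Y,\ j\in J,$$

with a compact convex index set

$$Y=\{y\in\mathbb R^m\mid v_\ell(y)\le0,\ \ell\in L\},\qquad |L|=s.$$

The set $J$ is finite, all functions are $C^2$, and

$$g_j(x,y)=\beta_j(x)+c_j(x)^\top y.$$

Robust linear optimization has this form [1].

Stein and Still [14] impose each constraint at a single index, namely the point with parameter $\tau^2$ on the central path of the lower level problem. This gives a finite problem $P_\tau$. They prove that Fritz John points of $P_\tau$ accumulate at Fritz John points of the original problem as $\tau\to0$, provided that the lower level maximizers at the limit are nondegenerate. They leave the degenerate case open. It is a common case: if $Y$ is a polytope, it occurs whenever two vertices are active for the same constraint.

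The central path depends on the functions $v_\ell$, whereas $SIP$ depends only on the set $Y$. When the method fails, one may therefore ask: *is the failure caused by the index set or by its description?* Call a description *reliable* if, for all data $f,g_j$ as above, limits of Fritz John points of $P_\tau$ are Fritz John points of $SIP$. We prove the following.

* Let $Y$ be given by convex inequalities satisfying the linear independence constraint qualification (LICQ). If some linear function has no strictly complementary maximizer on $Y$, then no description of $Y$ is reliable (Theorem 3.1).
* If the given inequalities are quadratic or affine, this is the only obstruction. In its absence it suffices to exponentiate them and add one redundant inequality (Theorem 3.4).
* For generalized semi-infinite problems with linear lower level problems and bounded index sets, the same reformulation gives Fritz John limits on compact sets under the lower level LICQ alone (Theorem 4.1).
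* Affine reformulations are much weaker. A polytope in $\mathbb R^m$, $m\ge2$, with $N$ facets and $N/m$ large needs $m\,2^{\Omega(N/m)}$ affine inequalities. This order of the exponent is attained (Theorem 5.3). For regular polygons with at least nine edges, no number suffices (Proposition 5.4).

Earlier work on the method takes the description as given. Stein [13] studies when the limits are Karush–Kuhn–Tucker points, and Stein and Winterfeld [15] obtain feasible iterates. Related smoothing results assume a strongly monotone or strongly convex lower level [7, 9], or a consistency condition on the derivatives [3, 4]. Other approaches change the method, for example by dualizing the lower level [6]. Here the method is left as it is.

Several of our ingredients are known from other settings. Exponential transformations of constraints are standard in multiplier methods [12]. Redundant inequalities are used in [5] to bend the central path. The effect of missing strict complementarity on predictor steps is studied in [10], and the feasibility of long predictor steps in [11]. To our knowledge, the existence of reliable descriptions has not been studied before.

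Section 2 collects the tools. Section 3 determines the repairable index sets, section 4 treats $x$-dependent index sets, and section 5 treats affine descriptions.

## 2. Preliminaries

**2.1. Descriptions and smoothed problems.** A *description* of a compact convex set $Y$ is a finite family of convex $C^2$ functions $v_\ell:\mathbb R^m\to\mathbb R$ such that $Y=\{v_\ell\le0,\ \ell\in L\}$, the Slater condition holds, and

$$F(y)=-\sum_{\ell\in L}\ln(-v_\ell(y))$$

has a positive definite Hessian $H(y)$ on $\operatorname{int}Y$. Redundant and repeated functions are allowed. We write $L_0(y)$ for the set of active indices.

The map $\nabla F$ is a $C^1$ diffeomorphism from $\operatorname{int}Y$ onto $\mathbb R^m$. Denote its inverse by $y(c)$, and put $h(c)=c^\top y(c)$ and $\mu=\tau^2>0$. Since $H$ is nonsingular, the lower level variables can be eliminated from the smoothed problem without changing its local minimizers or Fritz John points (cf. [14, Lemma 3.2]). The result is

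$$P_\tau:\quad \text{minimize } f(x)\quad\text{subject to}\quad \psi_j(x):=\beta_j(x)+\mu h(c_j(x)/\mu)\le0,\quad j\in J.$$

A feasible point $x$ of $SIP$ is a *Fritz John point* if there are $y^j\in Y$ and multipliers $\kappa,\lambda_j\ge0$, not all zero, with

$$\kappa Df(x)+\sum_j\lambda_jD_xg_j(x,y^j)=0,\qquad \lambda_jg_j(x,y^j)=0,\quad j\in J.$$

One index for each $j$ suffices because $g_j$ is affine in $y$.

**DEFINITION 2.1.** *A description is reliable if, for every problem $SIP$ over $Y$ and every sequence $\tau_\nu\to0$, each limit of Fritz John points $x^\nu$ of $P_{\tau_\nu}$ is a Fritz John point of $SIP$.*

**2.2. The gap and the predictor.** Put $\varphi(c)=\max_{y\in Y}c^\top y$ and $G(c)=\varphi(c)-h(c)$. If $y^*$ maximizes $c^\top y$ on $Y$, convexity of the $v_\ell$ gives

$$0\le G(c)\le\sum_{\ell\in L}\Big(1-\frac{v_\ell(y^*)}{v_\ell(y(c))}\Big)\le s,\qquad\text{and hence}\qquad v_\ell(y(c))\le \frac{v_\ell(y^*)}{s}. \tag{2.1}$$

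The full predictor step along the central path leads from $y$ to

$$z(y)=y+\Delta(y),\qquad \Delta(y)=H(y)^{-1}\nabla F(y).$$

Since $Dy(c)=H^{-1}$, we have

$$\nabla h(c)=z(y(c)),\qquad c^\top z(y(c))\ge h(c). \tag{2.2}$$

The next lemma expresses reliability as a gradient consistency condition in the spirit of [3].

**LEMMA 2.2.** *A description is reliable if and only if $z(y)\in Y$ for all $y\in\operatorname{int}Y$. If it is not reliable, there is a solvable linear problem $SIP$ with a Slater point for which local minimizers of $P_\tau$ converge to a nonoptimal point.*

*Proof.* Suppose that $z$ maps into $Y$, and put $z^j=\nabla h(c_j(x)/\mu)$. By (2.1) and (2.2),

$$D\psi_j(x)=D_xg_j(x,z^j),\qquad g_j(x,z^j)\ge\psi_j(x)\ge\max_{y\in Y}g_j(x,y)-s\mu .$$

Normalize the multipliers at $x^\nu$, and pass to a subsequence on which they and the points $z^j\in Y$ converge. The displayed relations give feasibility, complementarity, and stationarity in the limit.

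Otherwise there are $c,d\in\mathbb R^m$ and $r\in\mathbb R$ with $\varphi(d)<r<d^\top\nabla h(c)$. Put

$$k(x_1,x_2)=h(x_1c+x_2d)-rx_2.$$

The function $k(1,\cdot)$ has a positive derivative at $0$, and by (2.1) it tends to $+\infty$ as $x_2\to-\infty$. On some interval $[a,0]$ its minimum is therefore smaller than both end values.

Next, take $e\ne0$ and $r_0$ in the interior of the interval $e^\top Y$. Then $k_0(x_1)=h(x_1e)-r_0x_1$ is coercive. Its minimizer is unique for all but countably many $r_0$, and nonzero if $r_0\ne e^\top y(0)$. After scaling $(e,r_0)$, we may assume that the unique minimizer is $1$. For small $\epsilon>0$ and then large $K$, the function $k+Kk_0$ attains its minimum over $[1-\epsilon,1+\epsilon]\times[a,0]$ in the interior.

Consider the minimization of $x_3+Kx_4$ subject to $\|x\|_\infty\le1$ and

$$(x_1c+x_2d)^\top y-rx_2\le x_3,\qquad x_1(e^\top y-r_0)\le x_4,\qquad y\in Y.$$

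The smoothed constraints are $\mu k(x_1/\mu,x_2/\mu)\le x_3$ and $\mu k_0(x_1/\mu)\le x_4$. Thus for small $\tau$ the problem $P_\tau$ has a local minimizer $\tau^2\bar x$, with $\bar x$ fixed. Its limit $0$ is not optimal, since small positive multiples of $(0,1,\varphi(d)-r,0)$ are feasible. The problem is convex and has a Slater point, so $0$ is not a Fritz John point either. $\square$

*Example 2.3.* Describe a trapezoid by the four inequalities $0\le y_1\le1$, $\pm y_2\le1+y_1$. Minimize $x_1/305+x_2$ subject to $x_1\ge-305$ and $x_1y_1\le x_2$, $y\in Y$. The solution is $(-305,0)$.

At $y=(u,0)$ we have $\nabla F=(-\frac1u+\frac1{1-u}-\frac2{1+u},\,0)$, and $z_1(y)+1/305$ has the sign of

$$\Big(1+\frac1u\Big)^2+306\Big(\frac{1+u}{1-u}\Big)^2-608 .$$

This convex function vanishes at $u=1/7$ and has a positive derivative there. Hence $x_1(\tau)=\max\{-305,-91\tau^2/12\}$ defines a continuous path of local minimizers of $P_\tau$. For large $\tau$ there is no other Fritz John point, and the path ends at the nonoptimal point $0$.

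**LEMMA 2.4.** *For a reliable description, and any maximizer $y^*$ of $c^\top y$ on $Y$,*

$$G(tc)\le|L_0(y^*)|\qquad\text{for all } t\ge0 .$$

*Proof.* The derivative of $t\mapsto G(tc)$ is $\varphi(c)-c^\top z(y(tc))\ge0$. Choose $t_\nu\to\infty$ with $y(t_\nu c)\to\bar y$. By (2.1), $\bar y$ is a maximizer and $L_0(\bar y)\subset L_0(y^*)$. Now apply (2.1) to $t_\nu c$ with $\bar y$ in place of $y^*$. The sum tends to $|L_0(\bar y)|$. $\square$

## 3. The repairable index sets

We distinguish the given inequalities $q_i\le0$ from a possible new description $v_\ell\le0$.

*Assumption 1.* The set $Y=\{y\mid q_i(y)\le0,\ i=1,\dots,p\}$ is nonempty and compact, the $q_i$ are convex and $C^2$, and the LICQ holds at every point of $Y$.

Let $I_0(y)$ be the active set of this system. Each problem $\max_{y\in Y}c^\top y$ has a unique multiplier vector $\gamma$, shared by all maximizers. A maximizer $y$ is *strictly complementary* if $I_0(y)=\{i\mid\gamma_i>0\}$. For affine $q_i$, such a maximizer always exists [8].

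**THEOREM 3.1.** *Let Assumption 1 hold. If $Y$ has a reliable description, then every linear function has a strictly complementary maximizer on $Y$.*

*Proof.* Let $(v_\ell)$ be reliable. For $c=0$ take an interior point. For $c\neq0$ let $S$ be the set of maximizers, let $y^*$ lie in its relative interior, and put $I=\{i\mid\gamma_i>0\}$. Suppose that $I\ne I_0(y^*)$.

By the LICQ there are points $y^\nu\to y^*$ in $Y$ with $I_0(y^\nu)=I$. We may assume that $L_0(y^\nu)$ is a fixed set $A$. The point $y^\nu$ is a maximizer for $c^\nu=\sum_{i\in I}\gamma_i\nabla q_i(y^\nu)$, so Lemma 2.4 gives $G(tc^\nu)\le|A|$. Since $c^\nu\to c$,

$$G(tc)\le|A|,\qquad t\ge0. \tag{3.1}$$

The function $t\mapsto G(tc)+F(y(tc))$ has derivative $G(tc)/t$. Therefore

$$F(y(tc))\le|A|\ln t+O(1),\qquad t\to\infty. \tag{3.2}$$

We now bound the same quantity from below. For $\ell\in A$, the vector $\nabla v_\ell(y^\nu)$ is normal to $Y$ at $y^\nu$. It is thus a nonnegative combination of the $\nabla q_i(y^\nu)$, $i\in I$. In the limit, $v_\ell(y^*)=0$ and

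$$\nabla v_\ell(y^*)\in\mathcal C:=\operatorname{cone}\{\nabla q_i(y^*)\mid i\in I\}.$$

For $y\in Y$ and $i\in I$ we have $\nabla q_i(y^*)^\top(y^*-y)\ge0$ and $\gamma_i>0$. Hence, with a constant $C$,

$$-v_\ell(y)\le\nabla v_\ell(y^*)^\top(y^*-y)\le C\,c^\top(y^*-y).$$

By (3.1), $-v_\ell(y(tc))=O(1/t)$ for all $\ell\in A$.

The normal cone of $Y$ at $y^*$ is strictly larger than $\mathcal C$. By the Slater condition it is generated by the $\nabla v_\ell(y^*)$, $\ell\in L_0(y^*)$. So there is an index $k\in L_0(y^*)\setminus A$. The convex function $v_k$ is nonpositive on $S$ and zero at a relative interior point, so it vanishes on $S$. It follows that $v_k(y(tc))\to0$.

All remaining terms of $F$ are bounded below on $\operatorname{int}Y$. Thus $F(y(tc))-|A|\ln t\to+\infty$, contrary to (3.2). $\square$

For the rest of this section the $q_i$ have degree at most two. Let $B_i$ be the Hessian of $q_i$, and let

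$$V_i=\operatorname{range}B_i+\mathbb R\,\nabla q_i(y).$$

This space does not depend on $y$. Its orthogonal complement consists of the directions along which $q_i$ is constant.

**LEMMA 3.2.** *Let Assumption 1 hold with $q_i$ of degree at most two. If every linear function has a strictly complementary maximizer, then the sum $\sum_{i\in I_0(y)}V_i$ is direct for every $y\in Y$.*

*Proof.* Put $N_I=(\sum_{i\in I}V_i)^\perp$. We first show:

$$\text{if } y\in Y \text{ and } I\subset I_0(y),\text{ then } I_0(y')=I\text{ for some } y'\in Y\cap(y+N_I). \tag{3.3}$$

Take a strictly complementary maximizer $y'$ for $c=\sum_{i\in I}\nabla q_i(y)$. Then $I_0(y')=I$. As $y$ is also a maximizer, the nonpositive numbers $\nabla q_i(y)^\top(y'-y)$, $i\in I$, sum to zero, so each vanishes. Now $q_i(y')=0$ gives $B_i(y'-y)=0$, which proves (3.3).

Fix an active set $I$, and put

$$Y_I=\{y\in Y\mid I\subset I_0(y)\},\qquad U_k=\sum_{i\in I\setminus\{k\}}V_i\quad(k\in I).$$

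For $y\in Y_I$, apply (3.3) to $I\setminus\{k\}$. The resulting vector $y'-y$ is orthogonal to $U_k$, while $\nabla q_k(y)^\top(y'-y)\le q_k(y')<0$. Hence

$$\nabla q_k(y)\notin U_k,\qquad y\in Y_I,\ k\in I. \tag{3.4}$$

Let $j\in I$ and $d\in V_j\cap U_j$. Then $d\in U_k$ for every $k\in I$. Maximize $d^\top y$ over the compact set $Y_I$. Since $d\perp N_I$, (3.3) provides a maximizer $y$ with $I_0(y)=I$. The Lagrange multiplier rule gives $d=\sum_{k\in I}\lambda_k\nabla q_k(y)$. This implies $\lambda_k\nabla q_k(y)\in U_k$ for each $k$. By (3.4) all $\lambda_k$ vanish, so $d=0$. $\square$

For positive parameters $\alpha,\Lambda,K$, consider the convex functions

$$v_i=\exp(Kq_i)-1,\quad i=1,\dots,p,\qquad v_0(y)=\exp\big(\tfrac\Lambda2\|y\|^2-2K\alpha\big)-1 . \tag{3.5}$$

The redundant function $v_0$ keeps the predictor step short. The other functions stop it before it crosses a nearby part of the boundary.

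**PROPOSITION 3.3.** *Let Assumption 1 hold with $q_i$ of degree at most two, and let $\sum_{i\in I_0(y)}V_i$ be direct for all $y\in Y$. Then there are $\alpha,\Lambda>0$ such that (3.5) is a reliable description of $Y$ for all sufficiently large $K$.*

*Proof.* Write $\sigma_i=-q_i(y)$ and $a_i=\nabla q_i(y)$. By compactness, choose $\alpha$ so that for every $y\in Y$ the set

$$I=\{i\mid\sigma_i\le3\alpha\}$$

is contained in some active set, and $a_i\ne0$ for $i\in I$. Choose $\Lambda$ so that a step of length at most $\Lambda^{-1/2}$ from a point of $Y$ changes every $q_i$ by less than $\alpha$. For large $K$ we have $v_0<0$ on $Y$, so (3.5) describes $Y$. All estimates below refer to $K\to\infty$ and are uniform in $y\in\operatorname{int}Y$.

*Step 1: the individual constraints.* Put $F_i=-\ln(-v_i)$ and $r_i(d)=\nabla^2F_i\,d-\nabla F_i$, so that $\sum_{i=0}^pr_i(\Delta)=0$. For $i\ge1$,

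$$\nabla F_i=\omega_ia_i,\qquad \nabla^2F_i=\omega_i\Big(B_i+\frac{a_ia_i^\top}{\rho_i}\Big),\qquad \omega_i=\frac K{e^{K\sigma_i}-1},\qquad \rho_i=\frac{1-e^{-K\sigma_i}}K .$$

For $i\notin I$, $i\geq1$, both derivatives are $O(K^2e^{-3K\alpha})$.

For $i\in I$, write the orthogonal projection of $d$ onto $V_i$ as $\rho_i\xi_i$, and define $\theta_i$ by the second of the following equations. Then the first one holds as well:

$$B_i\xi_i+\theta_ia_i=e^{K\sigma_i}r_i(d),\qquad a_i^\top\xi_i-\rho_i\theta_i=1 . \tag{3.6}$$

For every $\rho_i\in[0,1]$, the left sides define an invertible linear map of $V_i\times\mathbb R$. Indeed, an element of its kernel satisfies $\xi^\top B_i\xi+\rho_i\theta^2=0$. This gives successively $B_i\xi=0$, $\theta=0$, $a_i^\top\xi=0$, and $\xi=0$. By compactness, the inverses are uniformly bounded.

*Step 2: the length of $\Delta$.* Since the sum of the $V_i$, $i\in I$, is direct, the projections of a vector onto these spaces can be prescribed independently. By (3.6) and $\rho_i\le1/K$, there is a vector $d=O(1/K)$ with $r_i(d)=0$ for all $i\in I$.

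Put $\omega_0=-(1+v_0)/v_0$, which has exact order $e^{-2K\alpha}$. Then

$$\nabla F_0=\omega_0\Lambda y,\qquad \nabla^2F_0\succeq\omega_0(\Lambda\,\mathrm{Id}+\Lambda^2yy^\top),\qquad \nabla^2F_0=O(\omega_0).$$

The vector $e=\Delta-d$ therefore satisfies

$$He=-\sum_{i=0}^pr_i(d)=\omega_0(\Lambda y+o(1)).$$

Multiply by $e^\top$ and use $H\succeq\nabla^2F_0$. This gives

$$\Lambda\|e\|^2\le\Lambda y^\top e-(\Lambda y^\top e)^2+o(1)\|e\|\le\tfrac14+o(1)\|e\| .$$

Thus $\|\Delta\|\le\Lambda^{-1/2}$ for large $K$, and $q_i(y+\Delta)<0$ whenever $\sigma_i\ge\alpha$.

*Step 3: the nearly active constraints.* The preceding bounds show that $\sum_{i\in I}r_i(\Delta)=O(e^{-2K\alpha})$. We have $r_i(\Delta)\in V_i$ and the sum of these spaces is direct, so each summand obeys the same bound. If $\sigma_i<\alpha$, the right sides of (3.6) with $d=\Delta$ are therefore bounded, and so are $\xi_i$ and $\theta_i$. Hence

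$$q_i(y+\Delta)=-\sigma_i+\rho_i+\rho_i^2\big(\theta_i+\tfrac12\xi_i^\top B_i\xi_i\big)\le-\sigma_i+\rho_i+C\rho_i^2,$$

with $C$ independent of $K$. On the other hand,

$$\sigma_i=-\frac1K\ln(1-K\rho_i)\ge\rho_i+\frac K2\rho_i^2 .$$

For $K>2C$ we obtain $q_i(y+\Delta)<0$. Lemma 2.2 completes the proof. $\square$

Combining Theorem 3.1, Lemma 3.2, and Proposition 3.3 gives the main result.

**THEOREM 3.4.** *Let Assumption 1 hold with $q_i$ of degree at most two. The following are equivalent:*

(i) *$Y$ has a reliable description.*

(ii) *Every linear function has a strictly complementary maximizer on $Y$.*

(iii) *The sum $\sum_{i\in I_0(y)}V_i$ is direct for every $y\in Y$.*

(iv) *The $p+1$ functions (3.5) form a reliable description for suitable $\alpha,\Lambda$ and all large $K$.*

Condition (iii) holds for simple polytopes, ellipsoids, and their products. It also holds for an elliptic cylinder cut off by two planes that do not meet in the cylinder. It fails as soon as a strictly convex $q_i$ is active together with another constraint. So for $m\geq 2$ no description is reliable for a half ball, or for the intersection of two ellipsoids whose boundaries cross transversally.

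## 4. Convergence results for generalized problems

Let $GSIP$ denote the problem $SIP$ with the index set

$$Y(x)=\{y\mid q_i(x,y)\le0,\ i=1,\dots,p\},\qquad q_i(x,y)=a_i(x)^\top y-b_i(x),$$

where $a_i,b_i$ are $C^2$. Put $\mathcal L_j(x,y,\gamma)=g_j(x,y)-\sum_i\gamma_iq_i(x,y)$. Example 2.3 shows that the following theorem fails for the original inequalities.

**THEOREM 4.1.** *Let $X$ be compact. For each $x\in X$, let $Y(x)$ be nonempty and bounded, and let the LICQ hold on $Y(x)$. Then there are $\alpha,\Lambda,K$, independent of $f$ and the $g_j$, with the following property.*

*Form $P_\tau$ from the description (3.5). If $\tau_\nu\to0$ and Fritz John points $x^\nu\in X$ of $P_{\tau_\nu}$ converge to $x^*$, then $x^*$ is feasible for $GSIP$. Moreover, there are lower level maximizers $z^j$ with multipliers $\gamma^j$, and numbers $\kappa,\lambda_j\ge0$, not all zero, such that*

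$$\kappa Df(x^*)+\sum_j\lambda_jD_x\mathcal L_j(x^*,z^j,\gamma^j)=0,\qquad\lambda_jg_j(x^*,z^j)=0,\quad j\in J.$$

*Proof.* The graph of $Y$ over $X$ is compact, since an unbounded sequence in it would give a recession direction of some $Y(x)$. For small $\alpha$, the vectors $a_i(x)$ with $\sigma_i\le3\alpha$ are thus uniformly linearly independent on this graph. All estimates in Proposition 3.3 are then uniform in $x\in X$. Fix parameters that work for all these $x$.

Fix $j$, let $y$ solve $c_j(x)=\mu\nabla_yF(x,y)$, and put $z=y+\Delta\in Y(x)$. Differentiation of this equation shows that $\psi_j(x)=g_j(x,y)$ satisfies

$$D\psi_j=D_xg_j(x,z)-\mu\Delta^\top D_x\nabla_yF
=D_x\mathcal L_j(x,z,\mu\omega)-\mu\sum_{i=1}^p\omega_i\Big(\frac{a_i^\top\Delta}{\rho_i}-1\Big)D_xq_i(x,y),$$

where $\omega=(\omega_1,\dots,\omega_p)$. The coefficients in the last sum are bounded. This is clear for $\sigma_i\ge\alpha$. For $\sigma_i<\alpha$ they equal $e^{-K\sigma_i}\theta_i$, which is bounded by Step 3 above. Hence

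$$D\psi_j(x)=D_x\mathcal L_j(x,z,\mu\omega)+O(\mu). \tag{4.1}$$

We also have

$$c_j(x)=\sum_{i=1}^p\mu\omega_ia_i(x)+O(\mu),\qquad0\le\mu\omega_i\sigma_i\le\mu .$$

The uniform independence shows that $\mu\omega$ is bounded. Along a subsequence of $(x^\nu)$, the triples $(y,z,\mu\omega)$ therefore converge to some $(y^j,z^j,\gamma^j)$, and $y^j$ is a lower level maximizer at $x^*$ with multiplier $\gamma^j$. By (2.2), $g_j(x^*,z^j)\ge g_j(x^*,y^j)$. So $z^j\in Y(x^*)$ is a maximizer with the same multiplier, and

$$g_j(x^*,z^j)=\lim_{\nu\to\infty}\psi_j(x^\nu)\le0.$$

It remains to normalize the Fritz John multipliers at $x^\nu$ and pass to the limit, using (4.1). $\square$

## 5. Affine descriptions

The functions (3.5) are nonlinear even when $Y$ is a polytope. We now determine what redundant and repeated affine inequalities can achieve. Write the distinct inequalities as $\sigma_\ell(y)=b_\ell-a_\ell^\top y\ge0$, identifying positive multiples, and let $w_\ell$ be their multiplicities. Then $s=\sum w_\ell$, and $z=z(y)$ is characterized by

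$$\sum_\ell w_\ell\frac{\sigma_\ell(z)}{\sigma_\ell(y)^2}\,a_\ell=0 . \tag{5.1}$$

If the description is reliable and inequality $i$ defines a facet, Lemma 2.4 gives

$$t\,\sigma_i(y(ta_i))\le w_i,\qquad t\ge0 . \tag{5.2}$$

**LEMMA 5.1.** *For a reliable affine description and any $w>0$, at most $12m$ facets have multiplicity in $[w,2w)$.*

*Proof.* Translate and scale so that $y(0)=0$ and all $b_\ell=1$. Then $\sum w_\ell a_\ell=0$. Put $W=\sum_{w_\ell\ge w}w_\ell a_\ell a_\ell^\top$.

For a facet $i$ with $w\le w_i<2w$, choose $t$ such that $y=y(ta_i)$ satisfies $a_i^\top y=1/3$. Write $u_\ell=a_\ell^\top y$. By (5.2),

$$\sum_\ell w_\ell\frac{u_\ell^2}{1-u_\ell}=\nabla F(y)^\top y=\frac t3\le\frac{w_i}2 .$$

If $w_\ell\ge w$, this gives $u_\ell^2\le1-u_\ell$, so $1-u_\ell\le8/3$. Hence $y^\top Wy\le4w_i/3$. Let $W^+$ be the pseudoinverse. The Cauchy–Schwarz inequality yields

$$w_i\,a_i^\top W^+a_i\ge\frac{w_i(a_i^\top y)^2}{y^\top Wy}\ge\frac1{12}.$$

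The left sides sum to at most $\operatorname{rank}W\le m$. $\square$

Conversely, geometrically graded multiplicities do allow arbitrarily many facets.

**PROPOSITION 5.2.** *There is a constant $C$ such that, for each $N\ge2$, some polygon with at least $N+1$ edges has a reliable description by at most $C^N$ affine inequalities.*

*Proof.* Let $\epsilon$ be the reciprocal of a large integer. All constants in $O(\cdot)$ are absolute, so $\epsilon$ can be fixed independently of $N$.

*The polygon.* For $j=0,\dots,N$ put $\theta_j=2^{-j}$ and $b_j=\epsilon^j$. Let

$$M=\sum_j2^{-j},\qquad\bar\theta=\frac1M\sum_j4^{-j}\in[\tfrac23,\tfrac34],\qquad b_*=\epsilon^{-2N}.$$

Identify $\mathbb R^2$ with the affine functions $u$ of one variable $\theta$, and write $u_j=u(\theta_j)$ and $u_*=-u(\bar\theta)$. Take the inequalities

$$u_j\le b_j\ \text{ with weight } 2^{-j}b_j,\qquad u_*\le b_*\ \text{ with weight } Mb_* .$$

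Multiplication by $(2/\epsilon)^N$ makes the weights integers with sum at most $C^N$, and it does not change (5.1). The polygon is bounded because $\theta_1<\bar\theta<\theta_0$. The points $(\theta_j,b_j)$ lie on the strictly convex curve $b=\theta^{\log_2(1/\epsilon)}$. The tangents at these points show that each $j$ defines an edge.

The weights are chosen so that $\nabla F(0)=0$, whence $z(0)=0$. By connectedness it suffices to exclude an interior point $u$ whose image $z=z(u)$ is on the boundary. Suppose that there is one. For all indices, including $*$, put

$$\rho_j=\frac{b_j(b_j-z_j)}{(b_j-u_j)^2}-1\ge-1 .$$

Then $\rho_i=-1$ for some $i$, and (5.1) reads

$$\sum_{j=0}^N2^{-j}(1+\rho_j)\,\delta(\theta_j)=M(1+\rho_*)\,\delta(\bar\theta)\qquad\text{for all affine }\delta. \tag{5.3}$$

We shall use two inequalities, valid for all indices:

$$u_j\rho_j\ge-z_j^2/b_j,\qquad u_j\rho_j\ge|u_j|-2b_j-(b_j-z_j)/4 . \tag{5.4}$$

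For the first, $\rho_j$ is nondecreasing in $u_j$. If $u_j\rho_j<0$, then $u_j$ lies between $0$ and $z_j$, and $|\rho_j|\le|z_j|/b_j$. The second follows from $(b_j-u_j)^2\ge-4b_ju_j$ and $u_j<b_j$.

*Case 1: $i\in\{0,*\}$.* Use $\delta=\theta-\bar\theta$ or $\delta=1$, respectively, in (5.3). It follows that $z_j=b_j$ for all $j=0,\dots,N$, which contradicts the strict convexity of the curve.

In the other two cases we shall *rescale*. That is, we divide $\theta$ by $\theta_i$, divide function values by $b_i$, and subtract $i$ from the indices. The $\rho_j$ keep their values, the formulas $\theta_j=2^{-j}$ and $b_j=\epsilon^j$ remain valid, and $z_0=1$, $\rho_0=-1$. Equation (5.3) becomes

$$\sum_{j=-i}^{N-i}2^{-j}\rho_j\,\delta(\theta_j)=2^iM\rho_*\,\delta(2^i\bar\theta). \tag{5.5}$$

In each case we first show

$$\rho_*=O(4^N\epsilon^{2N}). \tag{5.6}$$

The right side of (5.5) is then $O(\epsilon)$ whenever $|\delta(2^i\bar\theta)|\le2^{N+1}$.

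*Case 2: $0<i<N$.* Rescale. The constraints $z_1\le\epsilon$ and $z_{-1}\le1/\epsilon$ show that $z$ has slope in $(0,1/\epsilon)$. In the original scale this gives $|z_*|\le3$.

Take $\delta=u$ in (5.5). The first inequality in (5.4) bounds the right side above by $1$. Apply it also for $j<0$, and apply the second one for $j\ge0$. The result is $|u_0|+|u_1|=O(1/\epsilon)$. Thus

$$|u(\theta)|+|z(\theta)|=O((1+\theta)/\epsilon),\qquad\theta\ge0.$$

In the original scale $u_*=O(1)$, so (5.6) holds. Moreover, $\rho_{-r}=O(2^r\epsilon^{r-1})$ for $r\ge2$. For $\delta=2\theta-1$ and $\delta=2-\theta$ we obtain

$$\sum_{j\ge-1}2^{-j}\rho_j\,\delta(\theta_j)=O(\epsilon). \tag{5.7}$$

The first choice gives $6\rho_{-1}\ge1-\sum_{j\ge2}2^{-j}-O(\epsilon)$, so $\rho_{-1}\ge1/13$. As $z_{-1}>0$, this forces $u_{-1}\ge1/(30\epsilon)$. Since $u_0<1$, it follows that $u_j\le-1/(100\epsilon)$, and hence $\rho_j<0$, for all $j\ge1$. With the second choice of $\delta$, the left side of (5.7) is then at most $-1$, a contradiction.

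*Case 3: $i=N$.* We prove (5.6) in the original scale, writing $\sigma_j=b_j-u_j$. Equation (5.3) with $\delta=\theta-\bar\theta$ gives an index $0<j<N$ with $1+\rho_j\ge(1+\rho_0)/3$. Convexity gives $b_j-z_j\le1-z_0$, and $1-z_0>0$ by Case 1. Hence $\sigma_j\le\sqrt{3\epsilon^j}\,\sigma_0$.

Interpolation between $\theta_N$ and $\theta_0$ gives $1+\sigma_j\ge1-u_j\ge2^{-j-1}\sigma_0$. Therefore $\sigma_j\le\sigma_0\le2^{N+1}$ and $u_*=O(2^N)$. Since $z(\bar\theta)\le1$, we get $1+\rho_*\le2$. Now (5.3) with $\delta=1$ yields $1-z_0\le4\sigma_0^2$. Together with $z_N=b_N$, this gives $z_*=O(4^N)$ and proves (5.6).

Rescale, and put $\eta=2u-z$. Then $\eta_0<1$ and

$$\rho_j=\frac{b_j\eta_j-u_j^2}{(b_j-u_j)^2},\qquad\sum_{j<0}2^{-j}\rho_j=1+O(\epsilon), \tag{5.8}$$

where the second relation is (5.5) with $\delta=1$.

The slope of $\eta$ exceeds $\epsilon^{-1/2}$. Otherwise, each $j=-r<0$ with $\rho_j>0$ would satisfy

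$$(u_j/b_j)^2<\eta_j/b_j\le(2\epsilon)^r\epsilon^{-1/2}\le\tfrac14,\qquad\rho_j\le4\eta_j/b_j,$$

and the sum in (5.8) would be at most $O(\sqrt\epsilon)$.

Let $k<0$ be the largest index with $\rho_k>0$. Equation (5.5) with $\delta=\theta-\theta_k$ shows that $\rho_j<0$ for some $j<k$. Consequently,

$$u_j^2/b_j>\eta_j>\eta_k+\epsilon^{-1/2}>u_k^2/b_k+\epsilon^{-1/2}. \tag{5.9}$$

We claim that $|u_j|\le\theta_j/\epsilon$. If $u_j>0$, then $\rho_j<0$ gives $u_j<z_j$, and $z_j\le\theta_j/\epsilon$ because $z_0=1$ and $z_{-1}\le1/\epsilon$. If $u_j<0$, interpolation between $\theta_0$ and $\theta_j$, followed by (5.9), gives

$$2^{j-k-1}|u_j|\le1+|u_k|\le1+\epsilon^{(k-j)/2}|u_j|.$$

So $|u_j|\le2^{k-j+2}$, and the claim holds again. Since $j\le-2$, the claim implies $u_j^2/b_j\le16$, contrary to (5.9). $\square$

**THEOREM 5.3.** *Let $N(m,s)$ be the largest number of facets of a polytope in $\mathbb R^m$ that has a reliable description by at most $s$ affine inequalities. There is an absolute constant $c>0$ such that, for $m\ge2$ and $s\ge2m$,*

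$$c\,m\log_2(s/m)\le N(m,s)\le25\,m\log_2(s/m).$$

*Proof.* At most $m$ facets have multiplicity $s/m$ or more. By Lemma 5.1 there are at most $12m\lceil\log_2(s/m)\rceil$ others. This proves the upper bound.

On a product, $z$ acts separately on each factor. The interval $-1\le y\le1$ is reliably described, since $z(y)=2y/(1+y^2)$. If $s/m<C^2$, the cube therefore gives the lower bound. Otherwise, apply Proposition 5.2 with $N=\lfloor\log_C(s/m)\rfloor$. Take the product of $\lfloor m/2\rfloor$ copies of that polygon, and an interval if $m$ is odd. $\square$

**PROPOSITION 5.4.** *A regular polygon with $N\ge9$ edges has no reliable affine description.*

*Proof.* Suppose that it has one, and select seven edges of smallest multiplicities. Some selected edge $i$ is adjacent to an unselected edge $j$. Some selected edge $k$ has cyclic distance at least four from $j$.

Put $y=y(ta_i)$ and $y'=y(ta_k)$, and let $R$ be $F$ with the terms for $i$ and $k$ removed. For large $t$, (2.1) gives $\sigma_i(y')>\sigma_i(y)$. By (5.2),

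$$\nabla R(y)^\top(y-y')=\Big(t-\frac{w_i}{\sigma_i(y)}\Big)\big(\sigma_i(y')-\sigma_i(y)\big)+w_k\Big(1-\frac{\sigma_k(y')}{\sigma_k(y)}\Big)\le w_k .$$

Adding the symmetric inequality gives

$$(\nabla R(y)-\nabla R(y'))^\top(y-y')\le w_i+w_k\le2w_j.$$

Each term of $R$ contributes a nonnegative amount to the left side. The term for $j$ contributes $w_j(r+1/r-2)$, where $r=\sigma_j(y')/\sigma_j(y)$. Hence $r\le2+\sqrt3$.

As $t\to\infty$, the points $y$ and $y'$ approach the edges $i$ and $k$. With $\beta=\pi/N$, this gives

$$\liminf_{t\to\infty}r\ge\frac{\cos\beta-\cos7\beta}{\cos\beta-\cos3\beta}=2\cos2\beta\,(1+2\cos2\beta)>3.8,$$

a contradiction. $\square$

By Theorem 3.4, the same polygon has a reliable description by $N+1$ nonlinear inequalities.

## 6. Final remarks

Reliability is a worst case property. The negative results provide, for each description, some linear problem with spurious limits of local minimizers. In the problems built in Lemma 2.2, the whole index set is active at the limit. These results do not concern global minimizers of $P_\tau$, and they are consistent with the theorems of [14] under the reduction ansatz.

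The parameters in (3.5) come from compactness arguments. We have not estimated them, nor tested the reformulation numerically, and a large $K$ may cause scaling difficulties.

Two cases of the question remain open. The first is that of index sets without the LICQ. An example is the $\ell_1$ ball in high dimension, for which Theorem 5.3 shows that a reliable affine description would need doubly exponentially many inequalities. The second is that of descriptions with additional index variables, which are common in robust optimization [2]. All negative results above refer to descriptions in the original space.
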